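\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[colorlinks=true,bookmarks=false]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{rmk}[thrm]{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\cone}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title[A short proof of the generalized characterization]{A short proof of the generalized characterization \\ of algorithmic probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sterkenburg proved that the compatible universal monotone machines produce the same class of semimeasures whichever continuous computable measure supplies their input. This note gives a short, self-contained proof of the full theorem. Two input streams are read off one random real, machines are translated from one stream to the other by an inclusion of intervals, and the translation of a universal machine is overwritten on a single cone. No semimeasure is approximated and no mixture is formed. If the given input measure is positive on all strings, the Recursion Theorem is not needed either.
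\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Algorithmic probability goes back to Solomonoff \cite{Sol64} and Levin \cite{ZL70}. One runs a universal monotone machine $U$ on fair coin flips and asks for the probability $\lambda_U(\sigma)$ that the output begins with $\sigma$. Sterkenburg \cite[Theorem 2.5]{Ste17} showed that the fair coin is dispensable. If $\mu$ and $\tilde\mu$ are continuous computable measures, then the output distribution of a compatible universal machine under $\mu$ is exactly that of another universal machine under $\tilde\mu$.

His proof builds on work of Wood, Sunehag, and Hutter \cite{WSH13}. It expands the output distribution as a mixture of semimeasures, reproduces the weights by one stagewise construction and the components by another, and restores universality by replacing a component machine that is located with the Recursion Theorem. I know of no other proof of the full statement.

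Grau-Moya et al.\ \cite[Theorem 9 and Appendix C]{GM24} independently found a shorter argument for the case where $\mu$ is positive on all strings and $\tilde\mu$ is uniform. They compose $U$ with the inverse of the distribution function of $\mu$, and use the Recursion Theorem to show that the composite is universal.\footnote{My account of the individual steps of that appendix is partly from memory. No proof below depends on it.} Their theorem does not cover measures with null cones, nor the converse passage from the uniform measure to another one.

The proof given here covers all cases and rests on two lemmas of a few lines each. The first uses the classical coding of a measure by intervals (see \cite[Theorem 3.1]{ZL70} and \cite{HR09}). The plan of changing variables and undoing the change at a fixed point is that of \cite{GM24}, and the idea of inserting a universal machine at a fixed point is from \cite{Ste17}. What is new is an arrangement in which nothing has to be approximated, inverted, or decomposed. Also new, as far as I know, is the observation that the case treated in \cite{GM24} needs no Recursion Theorem.

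The rest of this section fixes notation (Subsections \ref{subsec:nota} and \ref{subsec:mach}) and proves the first lemma (Subsection \ref{subsec:change}). Section \ref{sec:ap} contains the second lemma and the theorem.

\subsection{Basic notions and notation}\label{subsec:nota}

\subsubsection*{Bit strings}
We write $\B^*$ and $\B^\omega$ for the sets of finite and infinite bit strings, and $\epsilon$ for the empty string. The prefix relation is $\preccurlyeq$, and its strict version is $\prec$. Two strings are \emph{comparable} if one is a prefix of the other. The \emph{cone} $\cone{\rho}$ consists of the infinite strings that extend $\rho$.

\subsubsection*{Computable measures}
All measures on $\B^\omega$ are Borel probability measures, and $\mu(\rho)$ abbreviates $\mu(\cone{\rho})$. A measure $\mu$ is \emph{computable} if the reals $\mu(\rho)$ are computable uniformly in $\rho$, and \emph{continuous} if it has no atoms. An example is the uniform measure $\lambda(\rho)=2^{-|\rho|}$. We call $\rho$ \emph{$\mu$-positive} if $\mu(\rho)>0$. For computable $\mu$ this is a c.e.\ property of $\rho$.

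\subsection{Monotone machines}\label{subsec:mach}

\subsubsection*{Machines and transformations}
A \emph{(monotone) machine} is a c.e.\ set $M\subseteq\B^*\times\B^*$ of input--output pairs in which comparable inputs have comparable outputs. Its set of outputs on $Z\in\B^\omega$ is
\[
M(Z):=\{\sigma : (\rho,\sigma)\in M \text{ for some } \rho\prec Z\}.
\]

\begin{defn}\label{def:trans}
The \emph{transformation} of a measure $\mu$ by a machine $M$ is
\[
\mu_M(\sigma):=\mu(\{Z : \sigma\preccurlyeq\sigma' \text{ for some } \sigma'\in M(Z)\}).
\]
\end{defn}

\subsubsection*{Adding and removing a prefix}
For a string $\rho$ and a machine $M$, define the machines
\begin{align*}
\rho M&:=\{(\rho\pi,\sigma):(\pi,\sigma)\in M\},\\
M/\rho&:=\{(\pi,\sigma):(\pi',\sigma)\in M\text{ for some }\pi'\preccurlyeq\rho\pi\}.
\end{align*}
Thus $(M/\rho)(Z)=M(\rho Z)$. An \emph{encoding} is a computable sequence $\{\rho_e\}_{e\in\mathbb N}$ of pairwise incomparable strings. If $\{\rho_e\}_e$ is an encoding and the machines $M_e$ are uniformly c.e., then $\bigcup_e\rho_eM_e$ is a machine, and its set of outputs on $\rho_eZ$ is $M_e(Z)$.

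\subsection{Changing the input measure}\label{subsec:change}

Fix continuous computable measures $\mu$ and $\tilde\mu$.

\subsubsection*{Intervals}
Let $I_\epsilon:=[0,1]$, and cut each $I_\rho$ into closed intervals $I_{\rho0}$ on the left and $I_{\rho1}$ on the right, of lengths $\mu(\rho0)$ and $\mu(\rho1)$. An interval of length $0$ is a single point. The endpoints are uniformly computable. Write $I_\rho^\circ$ for $I_\rho$ without its endpoints; for incomparable strings these open intervals are disjoint. Define intervals $J_\tau$ from $\tilde\mu$ in the same way.

Let $\Omega$ be $[0,1]$ without the countably many endpoints of all these intervals. Each $x\in\Omega$ determines infinite strings $X$ and $Y$ by
\[
\rho\prec X\iff x\in I_\rho^\circ,\qquad\qquad \tau\prec Y\iff x\in J_\tau^\circ .
\]
Every prefix of $Y$ is $\tilde\mu$-positive. If $x$ is uniformly distributed, then $X$ has distribution $\mu$ and $Y$ has distribution $\tilde\mu$. Since $\tilde\mu$ has no atoms, the intervals $J_\tau$ with $\tau\prec Y$ shrink to $x$. Hence, for every $x\in\Omega$,
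\begin{equation}\label{eq:shrink}
\rho\prec X\iff J_\tau\subseteq I_\rho^\circ\text{ for some }\tau\prec Y.
\end{equation}

\begin{lmm}\label{lmm:translate}
From a machine $M$ one can effectively obtain machines $M^{\rightarrow}$ and $M^{\leftarrow}$ such that, for every $x\in\Omega$,
\[
M^{\rightarrow}(Y)=M(X)\qquad\text{and}\qquad M^{\leftarrow}(X)=M(Y).
\]
\end{lmm}

\begin{proof}
Put
\[
M^{\rightarrow}:=\{(\tau,\sigma): J_\tau\subseteq I_\rho^\circ\text{ for some $\rho$ with }(\rho,\sigma)\in M\}.
\]
This set is c.e., because the inclusion amounts to two strict inequalities between computable reals. If two of its pairs have comparable inputs $\tau\preccurlyeq\tau'$, with witnesses $\rho$ and $\rho'$, then $\emptyset\neq J_{\tau'}\subseteq I_\rho^\circ\cap I_{\rho'}^\circ$. So $\rho$ and $\rho'$ are comparable, and therefore so are the outputs. The identity $M^{\rightarrow}(Y)=M(X)$ follows from \eqref{eq:shrink}. For $M^{\leftarrow}$, exchange the two measures.
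\end{proof}

\section{The a priori semimeasures}\label{sec:ap}

Subsection \ref{subsec:univ} defines the universal machines, and Subsection \ref{subsec:main} proves the theorem. Subsection \ref{subsec:rem}, which the proof does not use, comments on the definition and on the earlier arguments.

\subsection{Universal machines}\label{subsec:univ}

A uniformly c.e.\ enumeration $\{M_e\}_e$ of all machines is \emph{acceptable} if for every uniformly c.e.\ sequence $\{L_j\}_j$ of machines there is a total computable $h$ with $L_j=M_{h(j)}$ for all $j$. The usual enumeration by programs is acceptable. An acceptable enumeration remains so when finitely many machines are put in front of it.

\begin{defn}\label{def:univ}
A machine $U$ is \emph{universal (by adjunction)} if $U=\bigcup_e\rho_eM_e$ for some encoding $\{\rho_e\}_e$ and some acceptable enumeration $\{M_e\}_e$. It is \emph{compatible} with $\mu$ if every $\rho_e$ is $\mu$-positive. The class of \emph{a priori semimeasures} is $\mathcal A:=\{\lambda_U: U\text{ universal}\}$.
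\end{defn}

This makes explicit two conventions used in the proofs of \cite{Ste17}: the enumeration is acceptable, and $U$ has no pairs besides those listed. We show in Subsection \ref{subsec:rem} that the theorem is false without the first, and remains true without the second.

\subsection{The generalized characterization}\label{subsec:main}

\begin{thrm}[Sterkenburg]\label{thrm:main}
Let $\mu$ and $\tilde\mu$ be continuous computable measures, and let $U$ be a universal machine compatible with $\mu$. Then $\mu_U=\tilde\mu_{\widetilde U}$ for some universal machine $\widetilde U$ compatible with $\tilde\mu$.
\end{thrm}

The machine $U^{\rightarrow}$ already has the right output distribution. To make it universal, we look for a cone on which it can be overwritten by a universal machine without any change in its outputs on $Y$. The following lemma supplies that cone. Throughout, $U=\bigcup_e\rho_eM_e$ is as in the theorem.

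\begin{lmm}\label{lmm:fix}
For every uniformly c.e.\ family $\{N_\rho\}_{\rho\in\B^*}$ of machines there is a $\mu$-positive $\rho$ such that $U(Z)=N_\rho(Z)$ for all $Z\in\cone{\rho}$.
\end{lmm}

\begin{proof}
Let $K_e:=N_{\rho_e}/\rho_e$. By Kleene's Recursion Theorem there is a $k$ with $M_k=K_k$.\footnote{Here is the usual argument. Let $\{\varphi_j\}_j$ be the standard list of partial computable functions, and let $L_j:=K_{\varphi_j(j)}$, empty if $\varphi_j(j)$ diverges. By acceptability there is a total $\varphi_n$ with $L_j=M_{\varphi_n(j)}$ for all $j$. For $k:=\varphi_n(n)$ we get $M_k=L_n=K_k$.} Then $U(\rho_kZ)=M_k(Z)=N_{\rho_k}(\rho_kZ)$ for all $Z$, so $\rho:=\rho_k$ works.
\end{proof}

\begin{rmk}\label{rmk:positive}
If all strings are $\mu$-positive, the lemma needs neither the Recursion Theorem nor acceptability, because a machine can be handed its own code as input. Indeed, the single machine $\bigcup_e\rho_e\bigl(N_{\rho_e\rho_e}/(\rho_e\rho_e)\bigr)$ is $M_k$ for some $k$. For $\rho:=\rho_k\rho_k$ we then have $U(\rho Z)=M_k(\rho_kZ)=N_\rho(\rho Z)$.
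\end{rmk}

\begin{proof}[Proof of Theorem \ref{thrm:main}]\renewcommand{\qedsymbol}{}
We build a universal $\widetilde U$, compatible with $\tilde\mu$, such that
\begin{equation}\label{eq:goal}
\widetilde U(Y)=U(X)\qquad\text{for every }x\in\Omega.
\end{equation}
Since $X$ and $Y$ have distributions $\mu$ and $\tilde\mu$, this gives $\tilde\mu_{\widetilde U}=\mu_U$.
\end{proof}

\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
Given a $\mu$-positive $\rho$, search for a $\tilde\mu$-positive $\tau_\rho$ with $J_{\tau_\rho}\subseteq I_\rho^\circ$. One exists by \eqref{eq:shrink}, applied to any $x\in\Omega\cap I_\rho^\circ$.

As $\tilde\mu$ has no atoms, every $\tilde\mu$-positive string has two incomparable $\tilde\mu$-positive extensions, and these can be found by search. Starting from $\tau_\rho$, keep one extension and split the other, over and over. This yields an encoding $\{\tau_{\rho,i}\}_i$ made of $\tilde\mu$-positive proper extensions of $\tau_\rho$. Put
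\[
V_\rho:=\bigcup_i\tau_{\rho,i}M_i .
\]
If $\mu(\rho)=0$, the first search never ends and we let $V_\rho$ be empty. So the machines $V_\rho$ are uniformly c.e.

Now fix the $\rho$ that Lemma \ref{lmm:fix} provides for the family $\{V_\rho^{\leftarrow}\}_\rho$. Let $\pi_1,\dots,\pi_m$ be the $\tilde\mu$-positive strings of length $|\tau_\rho|$ other than $\tau_\rho$, and put
\[
\widetilde U:=V_\rho\ \cup\ \bigcup_{j=1}^m\pi_j\,(U^{\rightarrow}/\pi_j).
\]
\end{proof}

\begin{proof}[Verification]
The strings $\pi_1,\dots,\pi_m,\tau_{\rho,0},\tau_{\rho,1},\dots$ are $\tilde\mu$-positive and pairwise incomparable. They form a computable sequence, since there are only finitely many $\pi_j$. The machines they encode are $U^{\rightarrow}/\pi_1,\dots,U^{\rightarrow}/\pi_m,M_0,M_1,\dots$, an acceptable enumeration. So $\widetilde U$ is universal and compatible with $\tilde\mu$.

Let $x\in\Omega$. The prefixes of $Y$ are $\tilde\mu$-positive, so $Y$ begins with some $\pi_j$ or with $\tau_\rho$. In the first case, $\widetilde U(Y)=U^{\rightarrow}(Y)=U(X)$ by Lemma \ref{lmm:translate}. In the second case $\rho\prec X$ by \eqref{eq:shrink}, so Lemma \ref{lmm:translate} and the choice of $\rho$ give
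\[
\widetilde U(Y)=V_\rho(Y)=V_\rho^{\leftarrow}(X)=U(X).
\]
This proves \eqref{eq:goal}.
\end{proof}

Every universal machine is compatible with $\lambda$. Applying the theorem to the pairs $(\mu,\lambda)$ and $(\lambda,\mu)$ therefore gives both inclusions of \cite[Corollary 2.8]{Ste17}.

\begin{cor}\label{cor:main}
If $\mu$ is continuous and computable, then
\[
\{\mu_U: U\text{ universal and compatible with }\mu\}=\mathcal A .
\]
\end{cor}

\subsubsection*{Discrete a priori semimeasures}
The same proof gives the version for prefix-free machines \cite[Proposition 2.10]{Ste17}, in which $\mu_M(\sigma)$ is replaced by $\mu(\{Z:M(Z)=\{\sigma\}\})$. We only need to keep $M^{\rightarrow}$, $M^{\leftarrow}$, and $M/\rho$ prefix-free. If $M$ is prefix-free, then in each of these sets comparable inputs have equal outputs. Replace such a set by the following partial function. Its domain consists of the minimal strings $\pi$ for which some pair $(\pi',\sigma)$ with $\pi'\preccurlyeq\pi$ is enumerated within $|\pi|$ steps, and it maps $\pi$ to that $\sigma$. This is a prefix-free machine, obtained effectively, with the same outputs on every $Z$.

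\subsection{Remarks}\label{subsec:rem}

\subsubsection*{Acceptability}
By Remark \ref{rmk:positive}, if all strings are $\mu$-positive then the theorem still holds when Definition \ref{def:univ} admits every uniformly c.e.\ enumeration of all machines. For general $\mu$ it then fails, so any proof must use more about the enumeration than that it lists all machines.

To see this, list triples $(M_e,\pi_e,n_e)$ effectively as follows. For each machine $M$, list $(M\cap(\B^*\times\{0\}^*),\epsilon,0)$. Also list $(M,\pi,n)$ whenever a pair $(\pi,\sigma)$ with $0^n1\preccurlyeq\sigma$ appears in $M$. Insert copies of $(\emptyset,\epsilon,0)$ as needed to ensure $n_e\leq e$. Every machine occurs as some $M_e$, and on $\cone{\pi_e}$ the machine $M_e$ outputs no extension of $0^n1$ unless $n=n_e$.

Let $U:=\bigcup_e0^e1M_e$, and let $\mu$ spread mass $2^{-e-1}$ uniformly over $\cone{0^e1\pi_e}$ for each $e$. Then $\mu$ is continuous and computable, every $0^e1$ is $\mu$-positive, and
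\[
\mu_U(0^n1)\leq\sum_{e\geq n}2^{-e-1}=2^{-n}.
\]
But any $V$ with a code for the machine $\{(0^j1,0^{2j}1):j\in\mathbb N\}$ satisfies $\lambda_V(0^{2j}1)\geq c\,2^{-j}$ for some $c>0$ and all $j$. Hence $\mu_U\neq\lambda_V$.

\subsubsection*{Additional pairs}
Read literally, the definition in \cite{Ste17} also allows a universal machine to contain pairs whose inputs extend no $\rho_e$. Theorem \ref{thrm:main} holds on this reading too.

Run the same construction, with $\rho=\rho_k$ as in the proof of Lemma \ref{lmm:fix}. The only change is that $U(\rho Z)=M_k(Z)\cup E$, where $E$ is the set of outputs that $U$ pairs with proper prefixes of $\rho$. For each bit $b$, choose $i$ with $M_i=\{(\epsilon,b)\}$ and $x\in\Omega\cap J_{\tau_{\rho,i}}$. Then $X=\rho Z$ for some $Z$, and $M_k(Z)=V_\rho(Y)=\{b\}$. So every element of $E$ is comparable with both $0$ and $1$, which means $E\subseteq\{\epsilon\}$. If $E=\{\epsilon\}$, add the pair $(\tau_\rho,\epsilon)$ to $\widetilde U$. Its input extends no code, so $\widetilde U$ remains universal on this reading, and \eqref{eq:goal} holds again.

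\subsubsection*{Discussion}
The proof in \cite{Ste17} passes from $U$ to numerical weights and semimeasures, and must then rebuild machines from approximations to them. That is the work of its Theorem 1.4 and Proposition 1.9. Here the machine is kept throughout, and the one-line definition of $M^{\rightarrow}$ takes the place of both constructions.

Compared with \cite{GM24}, three things fall away. First, the distribution function is never inverted, and its intervals are never partitioned into dyadic pieces. The inclusion $J_\tau\subseteq I_\rho^\circ$ does the whole job, in either direction and in the presence of null cones. Second, the translated machine need not be shown universal. The machine $\widetilde U$ is universal by its form, so ambiguous binary expansions require no treatment beyond discarding the endpoints. Third, under the hypotheses of \cite{GM24}, Remark \ref{rmk:positive} replaces the Recursion Theorem.

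The argument also yields more than equality of distributions. By \eqref{eq:goal}, the two universal machines produce identical outputs under a coupling of their inputs that depends only on $\mu$ and $\tilde\mu$.

\end{document}
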